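# A Short Proof of Ye's KKT Theorem for Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye (2006) derived a Karush-Kuhn-Tucker (KKT) condition for bilevel programs under any one of nine constraint qualifications (CQs), without regularity of the lower-level constraints, and gave a diagram of implications among these CQs. We give a short elementary proof, for continuously differentiable data and a bounded lower-level solution set at the reference point. A maximization over a line segment, followed by Gordan's theorem, replaces the sensitivity theory of value functions. One arrow of the published diagram is false. We give a counterexample to it, and prove its converse and all other assertions of the theorem. We also prove a corrected form of Ye's companion result for the concave case.

*Key words:* bilevel programming; KKT conditions; constraint qualifications; max-min function; theorem of the alternative

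*MSC subject classification:* Primary: 90C46; secondary: 90C26, 90C31

## 1. Introduction.

We study the bilevel programming problem

$$
(\mathrm{BLPP})\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G_k(x,y)\le 0\quad(k=1,\dots,q),
$$

in which $S(x)$ is the set of global minimizers of $f(x,\cdot)$ over

$$
Y(x):=\{y:\ g_i(x,y)\le 0,\ i=1,\dots,p\}.
$$

The functions $F,G_k,f,g_i\colon R^n\times R^m\to R$ are continuously differentiable, and either family of constraints may be empty. We write $z=(x,y)$ and denote the feasible set of BLPP by $\mathcal F$.

When the lower level is nonconvex, its first-order conditions do not describe $S(x)$. Ye and Zhu [14] therefore worked with

$$
V(x):=\inf_{y\in Y(x)}f(x,y),\qquad h(z):=f(z)-V(x),
$$

in terms of which $\mathcal F$ is given by $h\le0$, $g_i\le0$, $G_k\le0$. Lipschitz continuity of $V$ is usually secured by a lower-level CQ. Ye [13] avoided this assumption by replacing $h$ with a max-min function $\psi$. The main result of that paper [13, Theorem 3.1] is a KKT condition built from lower-level Fritz John multipliers, together with a comparison of nine CQs under which it holds. Such multipliers had served a similar purpose in generalized semi-infinite programming; see Jongen et al. [9], Stein [12], and Guerra Vázquez and Rückmann [8].

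The difficult step in Ye's theorem is an upper estimate for the Clarke generalized gradient of $\psi$. In [13], $-\psi$ is written as the value function of an auxiliary program. The normal and abnormal multipliers of that program are computed, and an extension of the sensitivity theorem of Gauvin and Dubeau [7] is invoked. Dorsch et al. [6] later obtained an estimate of this kind for general min-max functions. Boţ [3] shortened their proof by passing through the Mordukhovich subdifferential, and his is the shortest earlier treatment that we know.

Our aim is to prove the theorem directly from the definitions. We maximize $\psi$ minus a linear function over a short segment and apply Gordan's theorem at the maximizer. No sensitivity theorem, subdifferential calculus, or almost-everywhere differentiability is needed. Apart from compactness and elementary calculus, the proof uses only the following two facts (see [10, 11]).

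* **Gordan's theorem.** Given finitely many vectors $a_j$, if no $d$ satisfies $a_j^\top d>0$ for all $j$, then $\sum_j\lambda_ja_j=0$ for some $\lambda_j\ge0$, not all zero.
* **Separation.** If $b$ lies outside a nonempty closed convex cone $C$, then some $v$ satisfies $b^\top v>0$ and $a^\top v\le0$ for all $a\in C$.

The individual devices are classical. Subtracting a linear function comes from the proof of the mean value theorem, and following maximizers to a limit is Danskin's argument [5]. Fritz John multipliers are obtained from a theorem of the alternative as in [10]. Lemmas 3.1 and 3.2 adapt standard arguments of Arrow et al. [2] and Abadie [1]. The simplification lies in the way the first three devices are combined in §2.

The theorem cannot be proved exactly as printed, because the arrow between its two Arrow-Hurwicz-Uzawa CQs points the wrong way (Example 3.1). Theorem 3.1 below reverses that arrow and retains every other assertion, including the KKT condition under each of the nine CQs. Section 4, which the main theorem does not use, treats the concave case.

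## 2. A direct estimate for the max-min function.

Throughout the paper, fix $\bar z=(\bar x,\bar y)\in\mathcal F$ and a compact set $B\subseteq R^m$ such that

$$
S(\bar x)\subseteq\operatorname{int}B. \tag{1}
$$

In [13], $Y$ is uniformly bounded around $\bar x$ and the compact set contains a neighborhood of all nearby sets $Y(x)$, so (1) holds there. Define

$$
\phi_0(z,u):=f(x,y)-f(x,u),\qquad \phi_i(z,u):=-g_i(x,u)\quad(i=1,\dots,p),
$$

$$
\sigma(z,u):=\min_{0\le j\le p}\phi_j(z,u),\qquad \psi(z):=\max_{u\in B}\sigma(z,u).
$$

On any ball, the functions $\phi_j(\cdot,u)$ with $u\in B$ share a Lipschitz constant. Minima and maxima preserve it, so $\psi$ is locally Lipschitz.

The inequality $\sigma(\bar z,u)\ge0$ says that $u\in Y(\bar x)$ and $f(\bar x,u)\le f(\bar z)$. This means that $u\in S(\bar x)$, in which case $\phi_0(\bar z,u)=0$. Hence

$$
\psi(\bar z)=0,\qquad S(\bar x)=\{u:\ \sigma(\bar z,u)=0\}. \tag{2}
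$$

Let $\Delta:=\{\lambda\in R_+^{p+1}:\sum_j\lambda_j=1\}$. For $u\in S(\bar x)$ put

$$
FJ(u):=\Big\{\lambda\in\Delta:\ \sum_j\lambda_j\phi_j(\bar z,u)=0,\ \ \sum_j\lambda_j\nabla_u\phi_j(\bar z,u)=0\Big\},
$$

$$
W(u):=\Big\{\sum_j\lambda_j\nabla_z\phi_j(\bar z,u):\ \lambda\in FJ(u)\Big\},\qquad W:=\bigcup_{u\in S(\bar x)}W(u).
$$

Thus $FJ(u)$ consists of the normalized lower-level Fritz John multipliers $\lambda=(\alpha,\gamma)$ at $u$. The corresponding element of $W(u)$ is

$$
\alpha\nabla f(\bar z)-\Big(\alpha\nabla_xf(\bar x,u)+\sum_i\gamma_i\nabla_xg_i(\bar x,u),\ 0\Big),
$$

so $W$ is the set $W(\bar x,\bar y)$ of [13].

**Lemma 2.1.** *Let $z,v\in R^{n+m}$, $u\in\operatorname{int}B$, and $c\in R$ satisfy*

$$
\psi(z-tv)\le\sigma(z,u)-ct\quad\text{for all small }t>0. \tag{3}
$$

*Then there is $\lambda\in\Delta$ such that, with all functions evaluated at $(z,u)$,*

$$
\sum_j\lambda_j\phi_j=\sigma,\qquad \sum_j\lambda_j\nabla_u\phi_j=0,\qquad \sum_j\lambda_j\nabla_z\phi_j^\top v\ge c. \tag{4}
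$$

*Proof.* Let $J:=\{j:\phi_j(z,u)=\sigma(z,u)\}$. The system

$$
\tau>0,\qquad \tau\,(c-\nabla_z\phi_j^\top v)+\nabla_u\phi_j^\top d>0\quad(j\in J)
$$

has no solution $(\tau,d)$. Indeed, a solution scaled to $\tau=1$ would give $u+td\in B$ and $\sigma(z-tv,u+td)>\sigma(z,u)-ct$ for small $t>0$, contrary to (3). Gordan's theorem yields $\mu\ge0$ and $\lambda_j\ge0$ $(j\in J)$, not all zero, with

$$
\sum_{j\in J}\lambda_j(\nabla_z\phi_j^\top v-c)=\mu,\qquad \sum_{j\in J}\lambda_j\nabla_u\phi_j=0.
$$

By the first equation, the $\lambda_j$ cannot all vanish. Normalize their sum to one and set $\lambda_j=0$ for $j\notin J$. □

For a function $\varphi$ that is Lipschitz near $\bar z$, Clarke's directional derivative and generalized gradient [4] are defined by

$$
\varphi^\circ(\bar z;v):=\limsup_{z\to\bar z,\ t\downarrow0}\frac{\varphi(z+tv)-\varphi(z)}{t},\qquad
\partial^\circ\varphi(\bar z):=\{\xi:\ \xi^\top v\le\varphi^\circ(\bar z;v)\ \ \forall v\}.
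$$

**Proposition 2.1.** *If $c<\psi^\circ(\bar z;v)$, then $w^\top v\ge c$ for some $w\in W$.*

*Proof.* Choose $a_\nu\to\bar z$ and $t_\nu\downarrow0$ with $\psi(a_\nu+t_\nu v)-ct_\nu>\psi(a_\nu)$. The continuous function

$$
s\mapsto\psi(a_\nu+sv)-cs
$$

then attains its maximum over $[0,t_\nu]$ at some $s_\nu>0$. Put $z_\nu:=a_\nu+s_\nu v$, and choose $u_\nu\in B$ with $\sigma(z_\nu,u_\nu)=\psi(z_\nu)$. Comparing the values at $s_\nu-t$ and $s_\nu$ shows that (3) holds at $(z_\nu,u_\nu)$.

Along a subsequence, $u_\nu\to u\in B$. Since $z_\nu\to\bar z$, we have $\sigma(\bar z,u)=\psi(\bar z)=0$. Thus $u\in S(\bar x)\subseteq\operatorname{int}B$ by (2) and (1). For large $\nu$, Lemma 2.1 therefore gives $\lambda^\nu\in\Delta$ satisfying (4) at $(z_\nu,u_\nu)$. A cluster point $\lambda$ satisfies (4) at $(\bar z,u)$. Hence $\lambda\in FJ(u)$, and the associated $w\in W(u)$ satisfies $w^\top v\ge c$. □

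## 3. The KKT condition and the comparison of CQs.

Let $\Theta$ be the family of those functions $g_i$ and $G_k$ that vanish at $\bar z$. For $Q\subseteq R^{n+m}$ define

$$
C(Q):=\operatorname{cone}\big(Q\cup\{\nabla\theta(\bar z):\theta\in\Theta\}\big),\qquad
L(Q):=\{v:\ a^\top v\le0\ \ \forall a\in C(Q)\},
$$

where "cone" denotes the set of finite nonnegative combinations. The nonsmooth and extended linearization cones of [13] are

$$
L_N:=L(\partial^\circ\psi(\bar z)),\qquad L_E:=L(W).
$$

The cone of feasible directions, the cone of attainable directions, and the contingent cone of $\mathcal F$ at $\bar z$ are, respectively,

$$
\begin{aligned}
D&:=\{v:\ \bar z+tv\in\mathcal F\text{ for all small }t>0\},\\
A&:=\{v:\ \lim_{t\downarrow0}\operatorname{dist}(\bar z+tv,\mathcal F)/t=0\},\\
T&:=\{v:\ \liminf_{t\downarrow0}\operatorname{dist}(\bar z+tv,\mathcal F)/t=0\}.
\end{aligned}
$$

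The quotients are 1-Lipschitz in $v$, so $A$ is closed. Consequently,

$$
\operatorname{cl}D\subseteq A\subseteq T. \tag{5}
$$

**Definition 3.1.** A function $\varphi$ is *pseudoconcave* at $\bar z$ if it is Lipschitz near $\bar z$ and $\varphi(\bar z+d)\le\varphi(\bar z)$ whenever $\xi^\top d\le0$ for all $\xi\in\partial^\circ\varphi(\bar z)$. For continuously differentiable $\varphi$, the premise reads $\nabla\varphi(\bar z)^\top d\le0$. We call a vector $v$ *strict* if $\nabla\theta(\bar z)^\top v<0$ for each $\theta\in\Theta$ that is not pseudoconcave at $\bar z$.

Three of the CQs include the hypothesis

$$
h\text{ is pseudoconcave at }\bar z\quad\text{and}\quad\partial^\circ h(\bar z)\subseteq\partial^\circ\psi(\bar z). \tag{H}
$$

**Definition 3.2 (Ye [13]).** Each of the following CQs has a nonsmooth version (N.), in which $L=L_N$, and an extended version (E.), in which $L=L_E$.

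* *Abadie:* $L\subseteq T$.
* *Kuhn-Tucker:* $L\subseteq A$.
* *Zangwill:* $L\subseteq\operatorname{cl}D$.
* *Arrow-Hurwicz-Uzawa (AHU):* (H) holds and $L$ contains a strict vector.

The ninth CQ, *N. Weak Reverse Convex*, requires (H) and the pseudoconcavity at $\bar z$ of every $\theta\in\Theta$.

In [13, Definition 3.10], the inclusion in (H) is printed without bars on the variables. We read it at $\bar z$, as in Definitions 3.6 and 3.7 of that paper.

**Lemma 3.1.** *If $L(Q)$ contains a strict vector $v$, and $h(\bar z+d)\le0$ for all $d\in L(Q)$, then $L(Q)\subseteq\operatorname{cl}D$.*

*Proof.* For $d\in L(Q)$ and $\varepsilon>0$, the vector $e:=d+\varepsilon v$ is strict and lies in $L(Q)$. Consider $\bar z+te$ for small $t>0$. There $h\le0$ by assumption. Each $\theta\in\Theta$ is nonpositive, either by pseudoconcavity or because $\nabla\theta(\bar z)^\top e<0$. The remaining constraints hold by continuity. Thus $e\in D$, and we let $\varepsilon\downarrow0$. □

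**Lemma 3.2.** *If $\bar z$ is a local solution of BLPP and $L(Q)\subseteq T$, then $-\nabla F(\bar z)\in\operatorname{cl}C(Q)$.*

*Proof.* Otherwise separation gives $v\in L(Q)$ with $\nabla F(\bar z)^\top v<0$. Since $v\in T$, there are feasible points $\bar z+t_\nu v+o(t_\nu)$ with $t_\nu\downarrow0$. For large $\nu$ their objective values are below $F(\bar z)$, a contradiction. □

**Theorem 3.1 (Ye [13, Theorem 3.1], with one arrow corrected).** *Let $\bar z\in\mathcal F$ and assume (1). Then the following implications hold at $\bar z$:*

$$
\begin{array}{ccc}
\text{N. Weak Reverse Convex}&&\\
\Downarrow&&\\
\text{E. AHU}&\Rightarrow&\text{N. AHU}\\
\Downarrow&&\Downarrow\\
\text{E. Zangwill}&\Leftarrow&\text{N. Zangwill}\\
\Downarrow&&\Downarrow\\
\text{E. Kuhn-Tucker}&\Leftarrow&\text{N. Kuhn-Tucker}\\
\Downarrow&&\Downarrow\\
\text{E. Abadie}&\Leftarrow&\text{N. Abadie.}
\end{array}
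$$

*If $\bar z$ is a local solution of BLPP and any of these nine CQs holds, then*

$$
0\in\nabla F(\bar z)+\operatorname{cl}\operatorname{cone}\Big[W\cup\{\nabla g_i(\bar z):g_i(\bar z)=0\}\cup\{\nabla G_k(\bar z):G_k(\bar z)=0\}\Big]. \tag{6}
$$

*Proof.* If $v\in L_E$, then Proposition 2.1 gives $\psi^\circ(\bar z;v)\le0$, so $\xi^\top v\le0$ for every $\xi\in\partial^\circ\psi(\bar z)$. Hence $L_E\subseteq L_N$, which proves all four horizontal arrows.

Under the weak reverse convex CQ, the vector $0\in L_E$ is strict, so E. AHU holds. Under N. AHU, hypothesis (H) gives $h(\bar z+d)\le h(\bar z)=0$ for all $d\in L_N$, and Lemma 3.1 yields N. Zangwill. The arrow from E. AHU to E. Zangwill follows by composition. The remaining vertical arrows follow from (5).

Every one of the CQs therefore implies $L(W)\subseteq T$, and Lemma 3.2 gives (6). □

The diagram in [13] asserts that N. AHU implies E. AHU. Every other implication that can be read from that diagram is contained in ours. This one fails, even when $Y$ is uniformly bounded.

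**Example 3.1.** Let $n=m=p=q=1$ and

$$
F=-x,\qquad G=x+(y-\tfrac12)^2,\qquad f=0,\qquad g=(y^2-1)(y^2-x).
$$

Then $Y(x)\subseteq[-1,1]$ for $|x|<1$, $S(0)=[-1,1]$, and $\bar z=(0,\frac12)$ solves BLPP. Since $g(x,1)=0$ for all $x$, both $h$ and $\psi$ vanish identically, for any $B$ satisfying (1). In particular, (H) holds.

The only active constraint is $G$, with $\nabla G(\bar z)=(1,0)$. It is not pseudoconcave at $\bar z$, because $G(0,y)>0$ for $y\ne\frac12$. The strict vectors are therefore those with $v_1<0$. As $(-1,0)\in L_N$, N. AHU holds.

At $u=0\in S(0)$ we have $g(0,0)=0$ and $\nabla g(0,0)=(1,0)$. Thus $(0,1)\in FJ(0)$ and $(-1,0)\in W$. Every $v\in L_E$ then has $v_1\ge0$, so E. AHU fails.

## 4. BLPP where $h$ or $\psi$ is concave.

Under concavity assumptions, [13, Theorem 4.1] replaces $W$ in (6) by $W(\bar y)$ and removes the closure. The lemmas above also give such a result. By the stationarity equation in $FJ(\bar y)$,

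$$
W(\bar y)=\Big\{-\sum_i\gamma_i\nabla g_i(\bar z):\ (\alpha,\gamma)\in FJ(\bar y)\Big\}. \tag{7}
$$

This polytope is nonempty, by Lemma 2.1 at $(\bar z,\bar y)$ with $v=0$ and $c=0$. Put $\tilde L:=L(W(\bar y))$.

We use two more standard facts. First, finitely generated cones are closed [11]. Second, a concave function $\varphi$ that is finite near $\bar z$ is Lipschitz near $\bar z$, and $\partial^\circ\varphi(\bar z)$ is the nonempty set of vectors $\xi$ such that $\varphi(\bar z+d)\le\varphi(\bar z)+\xi^\top d$ for all $d$ [4, Propositions 2.2.6 and 2.2.7].

**Theorem 4.1.** *Let $\bar z$ be a local solution of BLPP. Assume (1) and one of the following conditions:*

(a) *$\tilde L\subseteq T$;*

(b) *$\psi$ is concave and N. Abadie holds;*

(c) *$h$ is concave and is finite near $\bar z$, and either N. AHU holds or $\tilde L$ contains a strict vector.*

*Then there are $(\alpha,\gamma)\in FJ(\bar y)$, $\mu\ge0$, and $\eta_\theta\ge0$ $(\theta\in\Theta)$ such that*

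$$
0=\nabla F(\bar z)-\mu\sum_i\gamma_i\nabla g_i(\bar z)+\sum_{\theta\in\Theta}\eta_\theta\nabla\theta(\bar z). \tag{8}
$$

*Proof.* (a) The cone $C(W(\bar y))$ is finitely generated, so it contains $-\nabla F(\bar z)$ by Lemma 3.2. Since $W(\bar y)$ is nonempty and convex, (7) gives (8).

(b) Let $v\in\tilde L$ and $\xi\in\partial^\circ\psi(\bar z)$. By concavity and (2), condition (3) holds at $(\bar z,\bar y)$ with $c=\xi^\top v$. Lemma 2.1 gives $w\in W(\bar y)$ with $\xi^\top v\le w^\top v\le0$. Hence $\tilde L\subseteq L_N\subseteq T$, and (a) applies.

(c) Let $v$ be the strict vector in $L_N$ or $\tilde L$, and take $\xi\in\partial^\circ h(\bar z)$. Whenever all $g_i(z)\le0$, we have $0\le h(z)\le\xi^\top(z-\bar z)$. So $\bar z$ minimizes $\xi^\top z$ subject to these constraints. The proofs of Lemmas 3.1 and 3.2 apply to this ordinary program, with $h$, $G_k$, and $Q$ omitted. They give

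$$
\xi=-\sum_i\rho_i\nabla g_i(\bar z),\qquad \rho_i\ge0,\qquad \rho_ig_i(\bar z)=0.
$$

Since $h(\bar x,\cdot)=f(\bar x,\cdot)-f(\bar z)$, the $y$-component of $\xi$ is $\nabla_yf(\bar z)$. A positive multiple of $(1,\rho)$ therefore lies in $FJ(\bar y)$. By (7), a positive multiple of $\xi$ lies in $W(\bar y)$.

It follows that $\xi^\top v\le0$ if $v\in\tilde L$. Under N. AHU, the same inequality follows from (H). Thus $L(\{\xi\})$ contains a strict vector, and $h(\bar z+d)\le\xi^\top d\le0$ on this cone. Lemma 3.1 gives $\tilde L\subseteq L(\{\xi\})\subseteq\operatorname{cl}D\subseteq T$, and (a) applies. □

The extended Abadie, Kuhn-Tucker, and Zangwill CQs for the concave case in [13] all imply (a). The printed version of case (b) assumes concavity of $h$, although the estimate behind it [13, Proposition 4.1] assumes concavity of $\psi$. The following example shows that concavity of $h$ does not suffice.

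**Example 4.1.** Let $n=m=p=q=1$ and

$$
F=y,\qquad G=y-1,\qquad f=-y^2,\qquad g=(y-1)^3(y+1).
$$

Here $Y(x)=[-1,1]$, the function $h=1-y^2$ is concave, and $\mathcal F=R\times\{-1,1\}$. The point $\bar z=(0,1)$ is a local solution, with $D=R\times\{0\}$. Taking $u=-1+t/2$ in the definition of $\psi$ gives, as $t\downarrow0$,

$$
\psi(x,1-t)\ge\min\big\{t-\tfrac34t^2,\ \tfrac t2(2-\tfrac t2)^3\big\}=t+o(t).
$$

Thus $\psi^\circ(\bar z;v)>0$ when $v_2<0$. Since $\psi^\circ(\bar z;v)=\max\{\xi^\top v:\xi\in\partial^\circ\psi(\bar z)\}$ by [4, Proposition 2.1.2], such vectors lie outside $L_N$. The constraint $G$ excludes $v_2>0$. Hence $L_N\subseteq D$, so N. Zangwill, N. Kuhn-Tucker, and N. Abadie all hold. However, $\nabla g(\bar z)=0$, and the second component of (8) would read $0=1+\eta_G$ with $\eta_G\ge0$, which is impossible.
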